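# Monotone Preference Learning on Random Comparison Graphs: Nearly Tight Bounds on the Feature Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient step on "$a$ beats $b$" is gap monotone if $a$ loses ground to no other alternative. When all pairs can be compared, gap monotone SGD with distinct feature vectors in $\mathbb R^D$ is limited to $A\le 2^D$ alternatives. We ask how far this limit recedes when only the edges of a graph are compared, in both orders, and the features may be tailored to that graph. For an Erdős–Rényi graph whose mean degree $\Delta$ exceeds a universal constant, we show that with high probability the least feasible dimension is *(i)* $\Theta(\Delta/\log\Delta)$, the order of the chromatic number, if $\Delta\le\log A$; *(ii)* $\Theta(\log A)$, as for the complete graph, if $\Delta\ge\log A\,(\log\log A)^2$; and *(iii)* within a factor $O(\sqrt{\log\log A})$ of the smaller of these two quantities in between. The volume argument behind the $2^D$ limit gives a lower bound of order only $\log\Delta$. Our main tool is a rank bound for matrices that are nonpositive on the edges of a sparse random graph.

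## 1 Introduction

Comparison-based systems often score alternatives through shared features, so that one outcome moves many scores. A winner may then lose ground to an alternative that took no part in the comparison. Anonymous (2027) calls the absence of this effect *gap monotonicity* and characterizes it for Stochastic Gradient Descent (SGD) on generalized linear models. Using a theorem of Danzer & Grünbaum (1962), that work shows that $A$ distinct, gap monotone feature vectors need dimension at least $\log_2A$.

This impossibility assumes that every pair can be compared. Many systems compare each alternative with only a few others, and the convergence experiments of Anonymous (2027) accordingly draw pairs from Erdős–Rényi graphs. Sparsity can help a great deal: on a bipartite graph, four features suffice for any number of alternatives. It is therefore natural to ask whether a sparse comparison graph removes the obstruction.

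Existing tools say little about this. Known obstructions in terms of subgraphs require cliques or very large complete multipartite graphs (Pach & Swanepoel, 2015; Kupavskii, 2016), whereas a random graph of bounded mean degree is locally a tree. The volume argument of Danzer and Grünbaum still applies, but yields only the logarithm of the degree.

We give a nearly complete answer for random graphs. Our contributions are as follows:

- In Section 2 we define the *monotone dimension* of a comparison graph. Section 3 records the bounds that follow from classical arguments. It also gives connected graphs on which the volume bound has the right order.
- In Section 4 we treat random graphs of mean degree $\Delta$, above a universal constant. The following hold with high probability, even for features chosen after seeing the graph.
  - For $\Delta\le\log A$, the monotone dimension is $\Theta(\Delta/\log\Delta)$. No features beat those built from a graph coloring by more than a constant factor.
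  - For $\Delta\ge\log A\,(\log\log A)^2$, it is $\Theta(\log A)$. Slightly more than logarithmically many opponents per alternative already restore a limit of the form $A\le e^{O(D)}$.
  - Between these ranges, our bounds differ by a factor $O(\sqrt{\log\log A})$. We do not close this gap.

Further related work, including the origins of our tools, is discussed in Appendix A.

## 2 Model and monotone dimension

Each alternative $a\in\mathcal A\triangleq\{1,\dots,A\}$, with $A\ge2$, has a feature vector $x_a\in\mathbb R^D$ and a score $\theta_a=\langle\beta,x_a\rangle$. Suppose the pair $(a,b)$ is compared, and let $\delta$ be the observed outcome minus the predicted one. SGD with step size $\eta>0$ then performs
$$\theta_c\leftarrow\theta_c+\eta\,\delta\,\langle x_a-x_b,x_c\rangle,\qquad c\in\mathcal A .$$
The update is gap monotone on $(a,b)$ if no gap $\theta_a-\theta_c$ can move against the sign of $\delta$. Equivalently (Anonymous, 2027, Theorem 1),
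$$\langle x_a-x_b,\;x_a-x_c\rangle\ge0\qquad\text{for all }c\in\mathcal A.\tag{1}$$

**Definition 1.** Let $G$ be a graph on $\mathcal A$, with adjacency denoted $a\sim b$. Its *monotone dimension* $\operatorname{mdim}(G)$ is the least $D$ for which pairwise distinct vectors $x_a\in\mathbb R^D$ satisfy (1) for every ordered pair $(a,b)$ with $a\sim b$.

Distinctness is also assumed in the $2^D$ bound; without it, constant features would qualify. Geometrically, the definition asks that every edge be a *double normal*: all feature vectors lie between the hyperplanes through $x_a$ and $x_b$ orthogonal to $x_a-x_b$.

**Remark 1.** Suppose that pairs are sampled i.i.d., that both orientations of every edge have positive probability, and that outcomes follow a generalized linear model with non-degenerate base distribution. If the features are distinct and $D<\operatorname{mdim}(G)$, then almost surely a positive asymptotic fraction of the SGD steps violate gap monotonicity (Anonymous, 2027, Proposition 3).

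**Notation.** Logarithms are natural unless indicated. We write $\mathbb E_a$ for the uniform average over $\mathcal A$, and $x_+\triangleq\max\{x,0\}$. The letter $C$ denotes universal constants that may change between occurrences.

## 3 Bounds for arbitrary graphs

Let $\chi(G)$ and $\alpha(G)$ be the chromatic and independence numbers. The next statement adapts the volume argument of Danzer & Grünbaum (1962) and the construction of Lenz (see Erdős, 1960).

**Proposition 1.** *Every graph $G$ on $\mathcal A$ satisfies*
$$\log_2\frac{A}{\alpha(G)}\le\operatorname{mdim}(G)\le\min\{2\chi(G),\lceil\log_2A\rceil\}.$$

*Proof.* Vertices of a hypercube satisfy (1) for all pairs, which gives $\lceil\log_2A\rceil$. Given a proper coloring, assign mutually orthogonal planes to the colors. Place each color class at distinct points of a quarter of the unit circle in its plane. For $a\sim b$, the left side of (1) is then $1-\langle x_a,x_c\rangle+\langle x_b,x_c\rangle\ge0$.

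For the lower bound, let $P$ be the convex hull of the features, and measure volume in its affine hull. Each set $(x_a+P)/2\subseteq P$ has volume at least $2^{-D}\operatorname{vol}P$. If $a\sim b$, then by (1) the perpendicular bisector of $[x_a,x_b]$ separates the two corresponding sets. Almost every point of $P$ is thus covered at most $\alpha(G)$ times, so $A2^{-D}\le\alpha(G)$. □

**Example 1 (Leagues).** Take any number of round-robin leagues of size $2^m$, and one reference alternative adjacent to all others. This graph is connected and has $\chi=2^m+1$. Its monotone dimension nevertheless lies between $m$ and $4m+1$.

The lower bound is Proposition 1. For the upper bound, let $p_1,\dots,p_{2^m}\in\mathbb R^{2m}$ be the one-hot encodings of $m$ binary attributes, scaled to unit length. Attribute by attribute, they satisfy
$$\langle p_i-p_{i'},p_i\rangle\ge\max\{0,\langle p_i-p_{i'},p_{i''}\rangle\}.$$
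Give member $i$ of league $j$ the vector $p_i\otimes u_j$, where the $u_j$ are distinct points of the nonnegative quarter of the unit circle. Give the reference a unit vector orthogonal to all of these. For an edge inside a league, (1) follows from the display and $0\le\langle u_j,u_{j'}\rangle\le1$. For an edge at the reference, it follows as in the coloring construction.

## 4 Monotonicity on random comparison graphs

From now on, $G$ contains each edge independently with probability $\Delta/A$. In contrast with Example 1, it is the upper bound of Proposition 1 that is nearly tight.

**Theorem 1.** *There are universal constants $c_0>0$ and $\Delta_0\ge3$ such that, for $\Delta_0\le\Delta\le A$:*

1. *With probability at least $1-4e^{-A}$,*
$$\operatorname{mdim}(G)\ge c_0\min\left\{\frac{\Delta}{\log\Delta},\ \frac{\sqrt{\Delta\log A}}{\log\Delta},\ \log A\right\}.$$
2. *With probability tending to one as $A\to\infty$,*
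$$\operatorname{mdim}(G)\le2\min\left\{\frac{\Delta}{\log\Delta},\ \log A\right\}.$$

**Corollary 1.** *With probability tending to one as $A\to\infty$,*
$$\operatorname{mdim}(G)=\begin{cases}\Theta(\Delta/\log\Delta)&\text{if }\Delta_0\le\Delta\le\log A,\\ \Theta(\log A)&\text{if }\log A\,(\log\log A)^2\le\Delta\le A.\end{cases}$$
*In the remaining range, the bounds of Theorem 1 differ by a factor $O(\sqrt{\log\log A})$.*

*Proof.* The middle term in Item 1 is at least $\Delta/\log\Delta$ in the first range. For large $A$, it is at least $\frac13\log A$ in the second. In general it equals the geometric mean of the other two terms divided by $\sqrt{\log\Delta}$. □

The lower bound has two stages. We first show that a constant fraction of the alternatives share a convex body, contained in the convex hull of each one's opponents. This gives enough slack in (1) to round the features to a grid. After rounding, a form of monotonicity extends from the edges to most pairs, and a volume comparison finishes the proof.

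### 4.1 Two properties of the random graph

Features may have arbitrarily different scales, so we need a normalization. Call a family $(z_a)_{a\in\mathcal A}$ in $\mathbb R^d$ *balanced* if
$$z_az_a^\top\preceq10d\;\mathbb E_b[z_bz_b^\top]\qquad\text{for all }a.$$
Invertible linear maps preserve this property. For a balanced family and any $\ell\in\mathbb R^d$, bounding the mean square by the maximum times the mean absolute value gives
$$\max_b|\langle\ell,z_b\rangle|\le10d\;\mathbb E_b|\langle\ell,z_b\rangle|.\tag{2}$$

**Lemma 1** (Cohen et al., 2015)**.** *For any vectors $v_a\in\mathbb R^d$, there are weights $\gamma_a\in[0,1]$, at least $0.9A$ of them equal to $1$, such that $(\gamma_av_a)_a$ is balanced.*

Appendix B.1 includes a short proof. The next two propositions, proved in Appendices B and C, hold with a sufficiently large universal constant $C_0$.

**Proposition 2.** *Let $d\ge2$, $\Delta\ge C_0d\log d$ and $A\ge C_0d^2$. With probability at least $1-3e^{-A}$, the following holds for every balanced family $(z_b)$ in $\mathbb R^d$. Fewer than $A/2$ alternatives $a$ admit a vector $\ell_a$ with*
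$$\mathbb E_b|\langle\ell_a,z_b\rangle|=1,\qquad\mathbb E_b\langle\ell_a,z_b\rangle_+\ge\tfrac14,\qquad\langle\ell_a,z_b\rangle\le0\ \text{ for all }b\sim a.\tag{3}$$

**Proposition 3.** *Let $d\ge2$, $\Delta\ge3$ and $\Delta\ge C_0d\log\Delta$. With probability at least $1-e^{-A}$, the following holds. Let $1\le s\le d$, let $B\triangleq[-1,1]^s$, and let $S\subseteq\mathcal A$ have at least $0.4A$ elements. Suppose that vectors $y_a\in\mathbb Z^s\cap320d^2B$ and $w_a\in\mathbb R^s$, for $a\in S$, satisfy*
$$\langle w_a-w_c,v\rangle\ge1\qquad\text{for all }v\in2y_a-y_b+B\text{ and }c\in S\setminus\{a\},\tag{4}$$
*whenever $a,b\in S$ are adjacent. Then*
$$\log A\le C_0d+C_0\frac{(d\log\Delta)^2}{\Delta}.\tag{5}$$

### 4.2 Proof of Theorem 1

**Upper bound.** Łuczak (1991) showed that if $\Delta$ exceeds a large constant and $\Delta=o(A)$, then $\chi(G)=\Theta(\Delta/\log\Delta)$, and in particular $\chi(G)\le\Delta/\log\Delta$, with probability tending to one. With Proposition 1, this proves Item 2 for $\Delta\le\log^2A$. For larger $\Delta$, the bound $\lceil\log_2A\rceil$ suffices.

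**Lower bound.** Let $\mu$ be the minimum in Item 1 and let $D\triangleq\lfloor c_0\mu\rfloor$. We may assume $D\ge1$, so that $d\triangleq D+1\le2c_0\mu$. For small enough $c_0$, both propositions apply and (5) is false. Fix a graph satisfying both of their conclusions. Suppose that distinct $x_a\in\mathbb R^D$ satisfy (1) on its edges; smaller dimensions are covered by padding with zeros. We will derive (5).

*Step 1: normalization.* Apply Lemma 1 to the vectors $(1,x_a)\in\mathbb R^d$, and set $z_a\triangleq\gamma_a(1,x_a)$. Translating the features preserves both (1) and balance, so assume $\mathbb E_b[\gamma_bx_b]=0$. Let $V$ be the span of $\{x_b:\gamma_b>0\}$. Its dimension $s$ is at least $1$, by distinctness. Define
$$h(u)\triangleq\mathbb E_b\big[\gamma_b|\langle u,x_b\rangle|\big],\qquad F\triangleq\left\{\tfrac18\mathbb E_b[t_b\gamma_bx_b]:t\in[-1,1]^{\mathcal A}\right\}.$$
Then $F$ is a symmetric convex body in $V$, with support function $h/8$. By (2),
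$$x_a\in80d\,F\qquad\text{whenever }\gamma_a=1.\tag{6}$$

*Step 2: a common body.* Suppose that $F$ is not contained in $\operatorname{conv}\{x_b:b\sim a,\ \gamma_b>0\}$. Separation gives a nonzero $u\in V$ with $\langle u,x_b\rangle\le h(u)/8$ for all these $b$; if there are none, any nonzero $u$ will do. The quantity
$$m_b\triangleq\gamma_b\big(\langle u,x_b\rangle-h(u)/8\big)$$
is a linear function of $z_b$ and is nonpositive for $b\sim a$. By the centering,
$$\mathbb E_b(m_b)_+\ge\tfrac12h(u)-\tfrac18h(u)=\tfrac38h(u)>0,\qquad\mathbb E_b|m_b|\le\tfrac98h(u).$$
After rescaling, $a$ therefore admits a vector as in (3). By Proposition 2, the set
$$S\triangleq\big\{a:\gamma_a=1\text{ and }F\subseteq\operatorname{conv}\{x_b:b\sim a,\ \gamma_b>0\}\big\}$$
has at least $0.4A$ elements.

*Step 3: rounding.* For $a\in S$, consider the convex cone
$$N_a\triangleq\{v\in V:\langle x_a-x_c,v\rangle\ge0\text{ for all }c\in S\}.$$
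By (1), it contains $x_a-x_b$ for each neighbor $b$ with $\gamma_b>0$. It thus contains $x_a-F=x_a+F$. Adding the two inclusions gives
$$2x_a-x_b+F\subseteq N_a\qquad\text{for adjacent }a,b\in S.\tag{7}$$

In an Auerbach basis for the norm with unit ball $F$, this ball lies between the $\ell_1$ and $\ell_\infty$ unit balls. Rescaling yields a linear bijection $L:V\to\mathbb R^s$ with $4B\subseteq LF\subseteq4dB$. Let $y_a$ be a nearest integer point to $Lx_a$. By (6), $y_a\in320d^2B$.

Define $w_a\in\mathbb R^s$ by $\langle w_a,Lv\rangle=\langle x_a,v\rangle$ for all $v\in V$. For $a\in S$ these vectors are distinct, since the $x_a$ are distinct points of $V$. For adjacent $a,b\in S$,
$$2y_a-y_b+B\subseteq L(2x_a-x_b)+\tfrac52B.$$
By (7), every $v$ in this set satisfies $\langle w_a-w_c,v\rangle\ge\frac32\|w_a-w_c\|_1>0$ for all $c\in S\setminus\{a\}$. Multiplying all $w_a$ by a large common factor gives (4). Proposition 3 now yields (5), a contradiction. □

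# Supplementary material

Appendix A discusses related work. Appendix B proves Lemma 1 and Proposition 2. Appendix C proves Proposition 3.

## A Additional related work

**Monotonicity with features.** Fageot et al. (2025) give conditions on the features under which a batch estimator is monotone. Bareilles et al. (2025) study several notions for gradient steps, including gap monotonicity under the name *fully pairwise* monotonicity. Anonymous (2027) characterizes it on any set of pairs, and proves dimension bounds when all pairs are compared.

**Double normals.** Let $k(D)$ be the largest $k$ such that all complete $k$-partite graphs have monotone dimension at most $D$. Pach & Swanepoel (2015) prove $D-O(\log D)\le k(D)\le D-1$ for $D\ge3$. Their construction improves the term $2\chi$ in Proposition 1 to $\chi+O(\log\chi)$. Kupavskii (2016) sharpens their upper bound to $k(D)\le D-\log_2k(D)$. These are the closest earlier lower bounds on the monotone dimension that we know.

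**Minrank.** Golovnev et al. (2018) and Alon et al. (2020) bound the rank of matrices with nonzero diagonal and zeros prescribed at random. Over the reals, and in our notation, the latter determine the order $\Delta/\log\Delta$ for $A^{0.01}\le\Delta\le A/2$. We borrow their idea of describing a sparse low-rank matrix through a few sparse rows and columns. Proposition 2 must handle inequalities in place of zeros. It must also cover constant $\Delta$, so the description length per alternative cannot grow with $A$.

**Tools.** Lemma 1 is the reweighting theorem of Cohen et al. (2015). Lemma 2 uses volume-rescaled sampling (Dereziński et al., 2022), and the sign sketches are those of Charikar (2002). Appendix C uses sample compression (Littlestone & Warmuth, 1986), which Daniely & Shalev-Shwartz (2014) applied to multiclass linear classifiers. Its last step is related to the use of difference bodies for counting normals of a convex body (Hug, 1995).

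**Positioning.** Earlier bounds that are linear in the chromatic number require large complete multipartite subgraphs. Theorem 1 gives such a bound for locally tree-like graphs. It also locates, up to a power of $\log\log A$, the degree at which a random graph needs the same order of dimension as the complete graph.

## B Low-rank matrices that are nonpositive on the edges

### B.1 Reweighting and sampling

*Proof of Lemma 1.* Let $\kappa\triangleq10d$ and $\epsilon>0$. For $g\in(0,1]^{\mathcal A}$, let $T_g\triangleq\epsilon I+\sum_ag_av_av_a^\top$. The function
$$\log\det T_g-\frac\kappa A\sum_a\log g_a$$
tends to $+\infty$ when some $g_a\to0$, so it has a minimizer. At the minimizer, $h_a\triangleq g_av_a^\top T_g^{-1}v_a\le\kappa/A$, with equality whenever $g_a<1$. Since $\sum_ah_a\le d$, at most $A/10$ weights are below $1$. Moreover, $h_a\le\kappa/A$ means that $g_av_av_a^\top\preceq(\kappa/A)T_g$. Both properties pass to a subsequential limit as $\epsilon\to0$. Take $\gamma_a\triangleq\sqrt{g_a}$. □

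**Lemma 2.** *Let $(v_a)$ be a balanced family in $\mathbb R^d$, not all zero. There are random indices $i_1,\dots,i_{2d}\in\mathcal A$ and random vectors $\xi_a\in\mathbb R^{2d}$ such that, for all $a$ and $j$,*
$$v_a=\sum_{r=1}^{2d}\xi_{a,r}v_{i_r},\qquad\mathbb E\|\xi_a\|^2\le10,\qquad\mathbb P(i_j=a)\le6/A.$$

*Proof.* Work in the span of the family, of dimension $s\le d$, in coordinates where $\mathbb E_a[v_av_a^\top]=I$. Balance gives $\|v_a\|^2\le10d$. For $m$ independent uniform indices, let $T_m\triangleq\sum_{r\le m}v_{i_r}v_{i_r}^\top$. The Cauchy–Binet formula gives
$$\mathbb E\det(T_m+vv^\top)=(m)_s+(m)_{s-1}\|v\|^2,\tag{8}$$
where $(m)_s$ is the falling factorial.

Set $m=2d$, and tilt the law of the indices by the density $\det T_m/(m)_s$. Under the new law, $T_m$ is invertible. The least-norm coefficient vector satisfies
$$\|\xi_a\|^2=v_a^\top T_m^{-1}v_a=\frac{\det(T_m+v_av_a^\top)-\det T_m}{\det T_m}.$$
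The numerator is nonnegative also when $T_m$ is singular. Hence (8) yields $\mathbb E\|\xi_a\|^2\le\|v_a\|^2/(m-s+1)\le10$. Finally, (8) with $m-1$ indices gives
$$A\,\mathbb P(i_j=a)=\frac{m-s+\|v_a\|^2}{m}\le6.\qquad\square$$

### B.2 Proof of Proposition 2

Call a graph *exceptional* if it has at most $\Delta A$ edges and violates the conclusion of the proposition. By the Chernoff bound, $G$ has more than $\Delta A$ edges with probability at most $e^{-\Delta A/6}\le e^{-A}$. It remains to show that $G$ is exceptional with probability at most $2e^{-A}$.

In Steps 1–4 we fix an exceptional graph, together with a family $(z_b)$ and vectors $\ell_a$ violating the conclusion. We construct a set of pairs that has a short description and contains too few edges. Step 5 is a union bound over descriptions.

**Step 1: choosing a scale.** Set $\ell_a=0$ for the remaining alternatives. Apply Lemma 1 to $(\ell_a)$ and absorb the weights into these vectors. Both families are now balanced, and at least $0.4A$ alternatives still satisfy (3). Let $M_{ab}\triangleq\langle\ell_a,z_b\rangle$. Using (2),
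$$|M_{ab}|\le10d,\qquad\mathbb E_{a,b}|M_{ab}|\le1,\qquad\mathbb E_{a,b}(M_{ab})_+\ge\tfrac1{10}.$$

Let $\psi(x)\triangleq\min\{1,x^2\}$. Let $q(t)$ be the fraction of ordered pairs with $M_{ab}>t$, and let $\Psi(t)\triangleq\mathbb E_{a,b}\psi(M_{ab}/t)$. Since $\int_0^\infty\psi(x/t)\,dt=2|x|$,
$$\int_{1/40}^{10d}q(t)\,dt\ge\frac3{40},\qquad\int_{1/40}^{10d}\Big(\Psi(t)+\frac1{10d}\Big)dt\le3.$$
Some $t\in[1/40,10d]$ therefore satisfies $40q(t)\ge\Psi(t)+1/(10d)$. Divide all $\ell_a$ by this $t$, and let $q$ be the fraction of pairs with $M_{ab}>1$ after rescaling. Then
$$|M_{ab}|\le400d,\qquad\mathbb E_{a,b}\psi(M_{ab})\le40q,\qquad q\ge\frac1{400d},\tag{9}$$
and $M_{ab}\le0$ whenever $a\sim b$.

**Step 2: a small core matrix.** Apply Lemma 2 to $(\ell_a)$, obtaining indices $i_r$ and coefficients $\xi_a$. Apply it to $(z_b)$, obtaining indices $j_r$ and coefficients $\zeta_b$. Let $K\triangleq(M_{i_rj_{r'}})_{r,r'\le2d}$. Then
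$$M_{ab}=\xi_a^\top K\zeta_b,\qquad K^\top\xi_a=(M_{aj_r})_r,\qquad K\zeta_a=(M_{i_ra})_r.$$
Define the positive integers
$$k_a\triangleq1+\Big\lfloor\sum_{r=1}^{2d}\big(\psi(M_{aj_r})+\psi(M_{i_ra})\big)\Big\rfloor,\qquad N\triangleq\sum_ak_a.$$
By Lemma 2 and (9), $\mathbb E N\le A(1+960dq)\le2000dqA$. For each pair $(a,b)$, the probability that $\|\xi_a\|>20$ or $\|\zeta_b\|>20$ is at most $1/20$. By Markov's inequality, we can fix the indices so that
$$N\le4000dqA\tag{10}$$
and at least half of the pairs with $M_{ab}>1$ have $\|\xi_a\|,\|\zeta_b\|\le20$.

Keeping $K$ and the $k_a$ fixed, replace each coefficient vector of norm above $20$ by zero, and redefine $M_{ab}\triangleq\xi_a^\top K\zeta_b$. This matrix is still nonpositive on edges, and at least $qA^2/2$ of its entries exceed $1$.

Round the entries of $K^\top\xi_a$ and $K\zeta_a$ toward zero, giving integer vectors $\tau_a,\sigma_a\in[-400d,400d]^{2d}$. Each has at most $k_a$ nonzero entries. Each rounding error has norm at most $\sqrt{k_a}$, because an entry $x$ contributes at most $\psi(x)$ to its square.

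Also round the entries of $K$ toward zero to multiples of $1/(8000d)$, giving $\tilde K$ with $\|K-\tilde K\|_{\rm op}\le1/4000$. Then
$$|M_{ab}-\xi_a^\top\tilde K\zeta_b|\le\tfrac1{10},\qquad\|\tilde K^\top\xi_a-\tau_a\|\le2\sqrt{k_a},\qquad\|\tilde K\zeta_a-\sigma_a\|\le2\sqrt{k_a}.$$

Let $\xi_a^\circ$ be the least-norm vector $\xi$ satisfying $\|\tilde K^\top\xi-\tau_a\|\le2\sqrt{k_a}$. Define $\zeta_a^\circ$ in the same way from $\tilde K$ and $\sigma_a$. These vectors have norm at most $20$ and depend only on $(\tilde K,k_a,\tau_a,\sigma_a)$. The remainders $\xi_a'\triangleq\xi_a-\xi_a^\circ$ and $\zeta_a'\triangleq\zeta_a-\zeta_a^\circ$ satisfy
$$\|\xi_a'\|,\|\zeta_a'\|\le40,\qquad\|\tilde K^\top\xi_a'\|,\|\tilde K\zeta_a'\|\le4\sqrt{k_a}.\tag{11}$$
Moreover,
$$\xi_a^\top\tilde K\zeta_b=(\xi_a^\circ)^\top\tilde K\zeta_b^\circ+\langle\tilde K^\top\xi_a',\zeta_b^\circ\rangle+\langle\xi_a^\circ,\tilde K\zeta_b'\rangle+(\xi_a')^\top\tilde K\zeta_b'.\tag{12}$$

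**Step 3: sketching the remainders.** Let $g=(g_1,g_2,\dots)$ be independent standard Gaussian vectors in $\mathbb R^{2d+2}$. Given norm bounds $\|u\|\le R$ and $\|v\|\le R'$, form the unit vectors
$$\hat u\triangleq\big(u/R,\sqrt{1-\|u\|^2/R^2},0\big),\qquad\check v\triangleq\big(v/R',0,\sqrt{1-\|v\|^2/R'^2}\big).$$
The *left sketch* of $u$ is the sequence of signs of $\langle g_i,\hat u\rangle$. The *right sketch* of $v$ is the sequence of signs of $\langle g_i,\check v\rangle$.

Two corresponding signs differ with probability $\arccos\langle\hat u,\check v\rangle/\pi$. Let $\phi$ be the fraction of disagreements among the first $n$ signs. By Hoeffding's inequality,
$$\mathbb P\Big(\big|RR'\cos(\pi\phi)-\langle u,v\rangle\big|>\tfrac1{10}\Big)\le2\exp\Big(-\frac{2n}{(10\pi RR')^2}\Big).$$
Choose $n(k)\triangleq\lceil Ck\log d\rceil$ so that this is at most $10^{-6}/d$ whenever $RR'\le160\sqrt k$.

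The *label* of $a$ consists of $k_a,\tau_a,\sigma_a$ and the first $n(k_a)$ signs of four sketches. These are the left sketches of $\xi_a'$ and $\tilde K^\top\xi_a'$, and the right sketches of $\zeta_a'$ and $\tilde K\zeta_a'$, all with the norm bounds (11). Given $g$, $\tilde K$ and the labels, we estimate the four terms of (12) as follows.

- The first is known exactly.
- For the second, $\zeta_b^\circ$ is known, so its sketch can be computed to any length. Use $n(k_a)$ signs.
- For the third, symmetrically, use $n(k_b)$ signs.
- If $k_a\le k_b$, write the fourth as $\langle\tilde K^\top\xi_a',\zeta_b'\rangle$ and use $n(k_a)$ signs. Otherwise write it as $\langle\xi_a',\tilde K\zeta_b'\rangle$ and use $n(k_b)$ signs.

Let $\hat M_{ab}$ be the sum of the four estimates. For every pair, by (9),
$$\mathbb P_g\big(|\hat M_{ab}-M_{ab}|>0.4\big)\le3\cdot10^{-6}/d\le q/100.\tag{13}$$

**Step 4: a set with too few edges.** Let
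$$H\triangleq\{(a,b):a\ne b,\ \hat M_{ab}>1/2\},$$
and let $e(H)$ count the pairs in $H$ with $a\sim b$.

Since $qA\ge6$, at least $qA^2/3$ off-diagonal entries of $M$ exceed $1$. By (13) and Markov's inequality, $|H|\ge qA^2/4$ except with probability at most $1/25$.

There are at most $2\Delta A$ adjacent ordered pairs, so (13) also gives $\mathbb E_g\,e(H)\le q\Delta A/50$. Hence $e(H)\le q\Delta A/8$ except with probability at most $4/25$. Using (10), with probability at least $1/2$ over $g$,
$$|H|\ge\frac{AN}{16000d}\qquad\text{and}\qquad e(H)\le\frac{\Delta}{2A}|H|.\tag{14}$$

**Step 5: union bound.** A *description* is a choice of $\tilde K$ and of all labels, in the ranges above, for which the vectors $\xi_a^\circ,\zeta_a^\circ$ exist. Its *size* is $N=\sum_ak_a\ge A$. For fixed $g$, a description determines $H$.

There are at most $\exp(Cd^2\log d)$ choices of $\tilde K$, and at most $2^N$ sequences $(k_a)$ with sum $N$. Given $k_a$, there are at most $\exp(Ck_a\log d)$ labels for $a$. Since $N\ge A\ge d^2$, there are at most $\exp(CN\log d)$ descriptions of size $N$.

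Now fix $g$ and a description, and let $G$ be random. Then $e(H)/2$ is a sum of independent $[0,1]$-valued variables indexed by unordered pairs, with mean $\Delta|H|/(2A)$. If the first inequality of (14) holds, the Chernoff bound shows that the second has probability at most
$$\exp\Big(-\frac{\Delta|H|}{16A}\Big)\le\exp\Big(-\frac{\Delta N}{256000d}\Big).$$
For $\Delta\ge C_0d\log d$ with $C_0$ large, the probability that some description satisfies (14) is thus at most $\sum_{N\ge A}e^{-2N}\le e^{-A}$.

Finally, draw $G$ and $g$ independently. Conditionally on any exceptional $G$, some description satisfies (14) with probability at least $1/2$. Hence $\mathbb P(G\text{ is exceptional})\le2e^{-A}$. □

## C From the edges to most pairs

We prove Proposition 3. We may assume $A\ge5$, since (5) is otherwise trivial.

**Step 1: compression.** Call a triple $(s,S,y)$ as in the proposition a *frame*. There are at most $\exp(CAd\log d)$ frames.

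Fix one. For an unordered pair $e=\{a,b\}$ of distinct elements of $S$, let $P_e\subseteq(\mathbb R^s)^S$ be the set of $w$ satisfying (4) for both $(a,b)$ and $(b,a)$. This set is closed and convex. For a set $E$ of pairs with $\bigcap_{e\in E}P_e\ne\emptyset$, let $w(E)$ be the least-norm point of the intersection, with $w(\emptyset)=0$. Define
$$\operatorname{Bad}(E)\triangleq\{e:w(E)\notin P_e\}.$$
This set is disjoint from $E$. The probability that $G$ contains $E$ and avoids $\operatorname{Bad}(E)$ is therefore
$$(\Delta/A)^{|E|}(1-\Delta/A)^{|\operatorname{Bad}(E)|}.$$
Also,
$$\sum_{|E|\le dA}(\Delta/A)^{|E|}\le\sum_{j\le dA}\frac{(\Delta A)^j}{j!}\le\Delta^{dA}e^A.$$

Set $\varepsilon\triangleq C_1d\log\Delta/\Delta$, with $C_1$ a large universal constant. Since $d\le\Delta$, a union bound shows that with probability at least $1-e^{-A}$, for every frame and every $E$ as above,
$$E\subseteq G,\quad|E|\le dA,\quad\operatorname{Bad}(E)\cap G=\emptyset\quad\Longrightarrow\quad|\operatorname{Bad}(E)|\le\varepsilon A^2.\tag{15}$$
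We have $\varepsilon A\ge1$ because $\Delta\le A$. Taking $C_0\ge100C_1$ also gives $\varepsilon\le1/100$.

Assume (15), and take a frame satisfying the hypothesis of the proposition. Let $E^*$ be the set of all edges inside $S$. Then $w^*\triangleq w(E^*)$ exists.

We claim that $w^*=w(E)$ for some $E\subseteq E^*$ with $|E|\le dA$. If $w^*=0$, take $E=\emptyset$. Otherwise, the open ball $\{\|w\|<\|w^*\|\}$ and the sets $P_e$, $e\in E^*$, have empty intersection. By Helly's theorem, so do some $s|S|+1$ or fewer of these convex sets. The ball must be among them, since $w^*$ lies in every $P_e$. The others define $E$, and uniqueness of the least-norm point proves the claim.

By (15), $w^*$ therefore lies in $P_e$ for all but at most $\varepsilon A^2$ pairs $e$ in $S$. Call the exceptions *bad*.

**Step 2: a subset with stable volume.** For nonempty $T\subseteq S$, let
$$W(T)\triangleq\operatorname{conv}\{y_b:b\in T\}+B.$$
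Its volume lies between $2^s$ and $(642d^2)^s$. Put $\lambda\triangleq10d\log(321d^2)$, so that any two log-volumes differ by at most $\lambda/10$.

Choose a nonempty $T\subseteq S$ minimizing $\log\operatorname{vol}W(T)-\lambda|T|/A$. Comparison with $S$ gives $|T|\ge|S|-A/10\ge0.3A$. Comparison with any nonempty $T'\subseteq T$ gives
$$\operatorname{vol}W(T')\ge e^{-\lambda|T\setminus T'|/A}\operatorname{vol}W(T).\tag{16}$$

At most $A/10$ alternatives belong to more than $20\varepsilon A$ bad pairs. Let $U\subseteq T$ consist of the other elements of $T$, so that $|U|\ge A/5$. For $a\in U$, let $T_a$ be the set of $b\in T\setminus\{a\}$ such that $\{a,b\}$ is not bad. Then $|T\setminus T_a|\le21\varepsilon A<|T|$, so (16) applies to $T_a$.

**Step 3: packing.** The convex cones
$$\{v:\langle w_a^*-w_c^*,v\rangle>0\text{ for all }c\in S\setminus\{a\}\},\qquad a\in S,$$
are pairwise disjoint. For $a\in U$, the cone of $a$ contains $2y_a-y_b+B$ for every $b\in T_a$. By convexity and the symmetry of $B$, it contains $2y_a-W(T_a)$.

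Write $W\triangleq W(T)$. These disjoint bodies all lie in $2W-W$, which is contained in a translate of $2(W-W)$. The inequality of Rogers & Shephard (1957) states that $\operatorname{vol}(W-W)\le\binom{2s}{s}\operatorname{vol}W$ for every convex body $W\subseteq\mathbb R^s$. Together with (16), this gives
$$\frac A5\,e^{-21\varepsilon\lambda}\operatorname{vol}W\le\sum_{a\in U}\operatorname{vol}W(T_a)\le8^d\operatorname{vol}W.$$
Since $\varepsilon\lambda\le C(d\log\Delta)^2/\Delta$, taking logarithms proves (5). □
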